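# On the Generalization of Multi-modal Contrastive Learning with the Softmax Loss: A Separation between Two-Tower and Siamese Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral theory of multi-modal contrastive learning bounds the downstream error in dimension $k$ by $\alpha/(1-\sigma_{k+1}^2)$, where $\alpha$ is the labeling error of the image–caption pairs and $\sigma_{k+1}$ is a singular value of their co-occurrence matrix. It also identifies multi-modal learning with Siamese learning on images that share a caption. Both results concern a quadratic surrogate loss. We study the softmax loss itself, at the population level and with unnormalized embeddings, and show that the two paradigms come apart. For every even $k$, there are distributions with arbitrarily small $\alpha$ and $\sigma_3$ on which every near-minimizer of the two-tower CLIP loss is at chance, for both linear probing and zero-shot classification. In contrast, for the Siamese softmax loss with a learned scalar bias, every encoder retrieves a sample of the wrong class with probability at most twice its excess loss plus $6\delta\log^2(e/\delta)$, whenever $\delta=2\alpha/(1-\sigma_{k+1}^2)\in(0,1]$. This holds for text-induced image pairs, and for image–caption pairs with negatives pooled across modalities. The rate is optimal up to the logarithmic factor. If $\delta$ is instead defined by $\sigma_{m+1}$, then dimension $\log(em/\delta)$ suffices for the rate $\sqrt\delta\log(em/\delta)$.

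## 1. Introduction

CLIP (Radford et al., 2021) trains an image encoder and a text encoder with a softmax loss. To explain why its features transfer, Zhang, Wang and Wang (2023) replaced this loss by a quadratic one, following HaoChen et al. (2021), and reached two conclusions. First, the linear probing error of the optimal $k$-dimensional encoder is $O(\alpha/(1-\sigma_{k+1}^2))$. Second, this encoder is equivalent to a Siamese encoder trained on pairs of images that share a caption.

The bound is attractive because it places no limit on what else the captions reveal. An image and its caption may share far more information than $k$ coordinates can hold, and the classes are still learned. It is not clear that the softmax loss behaves this way. A binary label is worth at most $\log2$ nats, and it competes for coordinates with instance-level details that may be worth much more. Existing softmax guarantees avoid this competition through extra assumptions, for example that the model nearly fits the entire joint distribution.

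In this paper, we ask whether a small labeling error and a spectral gap suffice for the softmax loss. The answer depends on whether the objective is two-tower or Siamese. All results concern population losses over unnormalized encoders of a fixed dimension. Our contributions are as follows.

- **The bound fails for the CLIP loss.** In every even dimension, near-minimizers can be at chance although $\alpha$ and $\sigma_3$ are arbitrarily small. The failure covers linear probes, zero-shot prompts and all piecewise linear classifiers of a prescribed size. Learned biases do not repair it (Theorem 3.1).
- **The bound holds for a Siamese softmax loss with a learned bias**, up to a squared logarithm, when error is measured by retrieval. We assume nothing about mutual information, conditional independence, class balance or realizability. At a slower rate, the dimension need only be logarithmic in the index of the spectral gap (Theorem 4.1).
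- **The equivalence between the two paradigms becomes a separation.** On the same distribution and in the same even dimension, a simple few-shot classifier has error $O(\alpha\log^2(1/\alpha))$ on Siamese minimizers and error near $1/2$ on CLIP minimizers (Corollary 4.4).

## 2. Related Work

**Theory of Contrastive Learning.** HaoChen et al. (2021) proved graph-based guarantees for the spectral loss, and Zhang et al. (2023) extended them to two modalities. Guarantees for softmax-type losses have used conditional independence (Arora et al., 2019), alignment of positive pairs (Wang et al., 2022), or compatibility between the augmentations and the function class (Parulekar et al., 2023). Feature suppression by such losses is well documented (Chen et al., 2021; Robinson et al., 2021). Theorem 3.1 shows that even an almost maximal spectral gap does not prevent it in two-tower models.

**Theory of CLIP.** Chen et al. (2024) analyze zero-shot transfer under a completeness assumption. Oko et al. (2025) and Li et al. (2026a) bound downstream errors by the excess loss over the *unrestricted* optimum. Li et al. (2026b) bound the resulting approximation error by the spectral tail of the pointwise mutual information. Our excess loss is measured against the best encoder *of the same dimension*, so no such approximation term appears.

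**Neighbor Embeddings and Intra-modal Negatives.** Hu et al. (2023) relate contrastive learning to stochastic neighbor embedding, whose minimizers preserve well-separated Euclidean clusters (Shaham and Steinerberger, 2017). With its optimal bias, our Siamese loss fits a doubly stochastic Gaussian kernel, as in SNEkhorn (Van Assel et al., 2023). Pooling negatives across modalities has been proposed for closing the modality gap (Mager et al., 2026). We claim the guarantees for these objectives, not the objectives themselves.

**Dimension and Retrieval.** Exposing every $j$-subset of a large point set by a halfspace requires exactly $2j$ dimensions, by cyclic polytopes and Radon's theorem (Martínez-Sandoval and Padrol, 2021; see also Lo, 2026, and Weller et al., 2025). Our lower bound builds on this fact. We apply an approximate version of it inside the decision boundary of a downstream classifier.

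## 3. Generalization of the Two-Tower Softmax Loss

### 3.1 Mathematical Formulation

Let $\mathcal P_M$ be a distribution of image–caption pairs $(x,t)$ on a finite set $\mathcal X_V\times\mathcal X_L$, with positive marginals $\mathcal P_V,\mathcal P_L$. Let $1=\sigma_1\ge\sigma_2\ge\cdots$ be the singular values, padded with zeros, of
$$\tilde P_M(x,t)=\frac{\mathcal P_M(x,t)}{\sqrt{\mathcal P_V(x)\mathcal P_L(t)}}.$$
Every image and caption has a label $y(\cdot)$. The labeling error is $\alpha=\Pr_{\mathcal P_M}[y(x)\ne y(t)]$. Logarithms are natural.

For a score $s(x,t)$, the CLIP loss is
$$\mathcal L_{\rm SCE}(s)=-\mathbb E_{x,t}\log\frac{e^{s(x,t)}}{\mathbb E_{t^-}e^{s(x,t^-)}}-\mathbb E_{x,t}\log\frac{e^{s(x,t)}}{\mathbb E_{x^-}e^{s(x^-,t)}},\tag{1}$$
where $x^-\sim\mathcal P_V$ and $t^-\sim\mathcal P_L$. A *plain* score is $f(x)^\top g(t)$, with arbitrary maps $f,g$ into $\mathbb R^k$. For plain scores, (1) is exactly Eq. 1 of Zhang et al. (2023). A *biased* score is $f(x)^\top g(t)+a(x)+b(t)$. The *excess loss* of a score is its loss minus the infimum over scores of the same kind and dimension.

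A *$q$-hyperplane classifier* depends on $f(x)$ only through the signs of $q$ affine functions. For two classes, linear probes and zero-shot classifiers with one prompt per class have $q=1$. A nearest-neighbor rule with $n$ examples has $q\le n^2$. For a ReLU network, $q$ depends only on its size.

### 3.2 Near-Minimizers Can Be at Chance

**Theorem 3.1.** *Fix an even $k\ge2$, $\alpha\in(0,\frac12)$, $p\in(0,1)$, $\varepsilon>0$, $B\ge0$ and $q\ge1$. There is a distribution $\mathcal P_M$ with two equally likely classes, labeling error $\alpha$ and $\sigma_3^2\le p$ that has the following property. For every $k$-dimensional score, plain or biased, with excess loss at most $B$, every $q$-hyperplane classifier on $f$ has error at least $\frac12-\varepsilon$.*

On this distribution, minimizers of the spectral loss have linear probing error $O(\alpha/(1-p))$ by the bound of Zhang et al. (2023).

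**The construction.** Let $k=2j$ and let $N$ be large. An image is a uniform pair $(c,z)\in\{\pm\}\times[N]$ with label $c$. Its caption has label $c'$, which equals $c$ with probability $1-\alpha$. Independently, the caption is one of two types:

- With probability $1-p$ it is *generic*. It equals $(c',\varnothing)$ and only names a class.
- With probability $p$ it is *specific*. It equals $(c',T)$, where $T$ is a uniform $j$-subset of $[N]$ containing $z$.

**Why CLIP fails.** Specific captions are rare, so they barely affect the spectrum. Each of them is nevertheless worth $\log(N/j)$ nats, so every near-minimizer must serve almost all of them. This takes all $2j$ dimensions. A hyperplane that separated the classes would cross the segments joining $f(+,z)$ to $f(-,z)$. The crossing points would then serve the same captions in $2j-1$ dimensions, which Radon's theorem forbids.

## 4. Formal Comparison with the Siamese Softmax Loss

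### 4.1 A Unified Formulation

Let $P$ be a symmetric distribution on $\mathcal Z\times\mathcal Z$, where $\mathcal Z$ is finite and $|\mathcal Z|>k$, with positive marginal $\mu$. We view $P$ as a weighted graph. Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its random walk, and put
$$\gamma_m=1-\lambda_{m+1}\in[0,2]\quad(1\le m<|\mathcal Z|),\qquad \alpha_P=\Pr_P[y(u)\ne y(u')].$$
For an encoder $\phi:\mathcal Z\to\mathbb R^k$ and a bias $b:\mathcal Z\to\mathbb R$, define
$$s(u,u')=\phi(u)^\top\phi(u')+b(u)+b(u'),\qquad \mathcal L(\phi,b)=-\mathbb E_P\log\frac{e^{s(u,u')}}{\mathbb E_{u^-\sim\mu}e^{s(u,u^-)}}.\tag{2}$$
Write $\mathrm{Ex}(\phi,b)=\mathcal L(\phi,b)-\inf\mathcal L$, where the infimum is taken in dimension $k$.

Given a query $u$, the model retrieves $u'$ with probability $Q(u'|u)\propto\mu(u')e^{s(u,u')}$. Its *retrieval error* is
$$\beta(\phi,b)=\Pr_{u\sim\mu,\;u'\sim Q(\cdot|u)}[y(u')\ne y(u)].$$

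A multi-modal distribution gives such a graph in two ways.

**Text-induced pairs.** Take $\mathcal Z=\mathcal X_V$, and draw two images independently given a common caption. This is the graph of Zhang et al. (2023). Its normalized adjacency matrix is $\tilde P_M\tilde P_M^\top$, so $\gamma_m=1-\sigma_{m+1}^2$. A union bound gives $\alpha_P\le2\alpha$.

**Pooled negatives.** Take $\mathcal Z=\mathcal X_V\sqcup\mathcal X_L$, and draw an image–caption pair in random order. Then $\phi$ still consists of two encoders and needs only the original pairs, but negatives come from both modalities. The nonzero eigenvalues are $\pm\sigma_i$. Hence $\gamma_m\ge1-\sigma_{m+1}\ge(1-\sigma_{m+1}^2)/2$, and $\alpha_P=\alpha$.

In both cases,
$$\frac{\alpha_P}{\gamma_m}\le\frac{2\alpha}{1-\sigma_{m+1}^2}.\tag{3}$$

### 4.2 Generalization Guarantees

**Theorem 4.1.** *Let $y$ be a labeling with any number of classes, and let $\delta\in(0,1]$.*

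*(a) If $\gamma_k>0$ and $\alpha_P\le\delta\gamma_k$, then every $(\phi,b)$ satisfies*
$$\beta(\phi,b)\le2\,\mathrm{Ex}(\phi,b)+6\,\delta\log^2(e/\delta).$$

*(b) If $\gamma_m>0$, $\alpha_P\le\delta\gamma_m$ and $k\ge\log(em/\delta)$ for some $m$, then every $(\phi,b)$ satisfies*
$$\beta(\phi,b)\le2\,\mathrm{Ex}(\phi,b)+400\sqrt\delta\,\log(em/\delta).$$

By (3), part (a) gives the rate $\alpha/(1-\sigma_{k+1}^2)$, up to the logarithmic factor, for both graphs. Part (b) covers a regime in which the spectral bound is vacuous. With many well-separated classes and a small $k$, the value $\sigma_{k+1}$ is close to one. The softmax loss still succeeds in a dimension logarithmic in the index $m$ of the gap.

**Idea of the proof.** One could try to improve a bad encoder by devoting a coordinate to the label, but the hypotheses do not make any coordinate cheap to give up. We translate the classes apart instead. After an adjustment of the bias, a translation changes no score within a class. Its only cost comes from mislabeled pairs, and is about $\alpha_PM^2$ for a shift of length $M$. We show that a suitable optimal encoder has exponential tails at scale $\gamma_k^{-1/2}$ in some direction, so a short shift suffices. This step uses the positive definiteness of the Siamese kernel, which a two-tower score lacks.

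Retrieval error refers to the whole population. The next result turns it into a guarantee from finitely many labels. The *cube rule* partitions $\mathbb R^k$ into grid cubes. It gives a query the label of the first labeled example in the same cube, and a default label if there is none. With $n$ examples, it is a $2kn$-hyperplane classifier.

**Theorem 4.2.** *Let $(\phi,b)$ minimize $\mathcal L$; a minimizer exists if the graph is connected. Suppose $\gamma_m>0$ and $\eta\in(0,\frac12]$. Draw a query and $n$ labeled examples independently from a distribution $\nu\le2\mu$. The cube rule with side $\sqrt\eta/(4k)$ has expected error at most*
$$16\beta(\phi,b)+8\eta+\frac{n_0}{n},\qquad n_0=\frac{2m}{\eta}\left(\frac{18k^{3/2}}{\eta}\sqrt{\frac{\log(2m/\eta)}{\gamma_m}}\right)^{k}.$$

The number $n_0$ does not depend on $|\mathcal Z|$ or on the mutual information. The condition $\nu\le2\mu$ allows evaluation on either modality of the pooled graph.

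The dependence on $\alpha_P/\gamma_k$ in Theorem 4.1(a) cannot be improved beyond the logarithmic factor.

**Proposition 4.3.** *Let $k\ge1$ and $\gamma\in(0,1)$, and let $\pi\in(0,\frac12]$ be rational. There are a text-induced graph with $\gamma_k=\gamma$, a binary labeling with $\alpha_P=2\pi(1-\pi)\gamma$, and a minimizer of $\mathcal L$ with $\beta\ge\alpha_P/(5\gamma)$.*

### 4.3 The Separation

**Corollary 4.4.** *For every even $k\ge2$ and $\alpha\in(0,\frac14]$, there is an $n=n(k,\alpha)$ with the following property. For all $\varepsilon>0$, $B\ge0$ and $q\ge2kn$, some distribution with labeling error $\alpha$ satisfies both statements below in dimension $k$.*

1. *For every plain or biased score with excess CLIP loss at most $B$, every $q$-hyperplane classifier has error at least $\frac12-\varepsilon$. This includes the cube rule with $n$ labeled images.*
2. *For every minimizer of (2), on the text-induced or the pooled graph, the cube rule with $n$ labeled images has expected error $O(\alpha\log^2(1/\alpha))$, with an absolute constant.*

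*Proof.* Use the distribution of Theorem 3.1 with $p=\frac12$. Both graphs are connected through the generic captions, and $\gamma_k\ge\gamma_2\ge\frac14$. By (3), Theorem 4.1(a) applies with $\delta=4\alpha$. Now apply Theorem 4.2 with $\nu=\mathcal P_V$, $m=2$, $\eta=\alpha$ and $n=\lceil n_0/\alpha\rceil$, where $n_0$ is evaluated at $\gamma_2=\frac14$. ∎

### 4.4 Discussion

**The readout in Theorem 4.1 cannot be linear.** Take points $1,2,3,4$ with alternating labels and $P(u,u')\propto e^{-R^2(u-u')^2/2}$. Split each point into $k\ge4$ equal copies. Then $\gamma_k=1$, and $\alpha_P\to0$ as $R\to\infty$. The model represents $P$ exactly, so every minimizer has $Q(\cdot|u)=P(\cdot|u)$. This determines all distances, because
$$|\phi(u)-\phi(u')|^2=\log\frac{Q(u|u)\,Q(u'|u')}{Q(u'|u)\,Q(u|u')}.$$
The four points are therefore collinear and in order, and every linear probe has error at least $\frac14-o(1)$.

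**Scope.** We do not treat finite batches, optimization, or encoders constrained to a sphere. Theorem 3.1 is a worst-case statement for even $k$, and its $N$ is very large. The positive results use the learned bias. They cover retrieval and few-shot classification, but not zero-shot classification from prompts, and $n_0$ is exponential in $k$. We do not know whether the logarithms in Theorem 4.1, or the square root in part (b), are necessary.

## 5. Conclusion

For the quadratic loss, two-tower learning and its text-induced Siamese counterpart are equivalent and obey the same bound. For the unnormalized softmax loss, rare and highly specific captions can make a two-tower model useless for classification despite an almost maximal spectral gap. A Siamese loss with a learned bias retains the spectral rate for retrieval, up to logarithms. It can be trained on the original pairs by pooling the negatives.

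## References

- Aida, S., Stroock, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*
- Arora, S., Khandeparkar, H., Khodak, M., Plevrakis, O., Saunshi, N. (2019). A theoretical analysis of contrastive unsupervised representation learning. *ICML*.
- Chen, T., Luo, C., Li, L. (2021). Intriguing properties of contrastive losses. *NeurIPS*.
- Chen, Z., Deng, Y., Li, Y., Gu, Q. (2024). Understanding transferable representation learning and zero-shot transfer in CLIP. arXiv:2310.00927.
- Feydy, J., et al. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*.
- Gromov, M., Milman, V. (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.*
- HaoChen, J. Z., Wei, C., Gaidon, A., Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*.
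- Hu, T., et al. (2023). Your contrastive learning is secretly doing stochastic neighbor embedding. arXiv:2205.14814.
- Li, Y., Wei, X., Yang, T., Ying, Y. (2026a). Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116.
- Li, Y., Zhang, Z., Ying, Y., Zhou, D.-X. (2026b). Approximation in contrastive representation learning. arXiv:2610.15388.
- Lo, K. I. (2026). The limits of binding in dual encoders. arXiv:2608.15971.
- Mager, F., Nassar, H., Hansen, L. K. (2026). On the modality gap and the contrastive loss in multi-modal representation learning. arXiv:2607.10698.
- Martínez-Sandoval, L., Padrol, A. (2021). The convex dimension of hypergraphs and the hypersimplicial Van Kampen–Flores theorem. *J. Combin. Theory B*.
- Oko, K., Lin, L., Cai, Y., Mei, S. (2025). A statistical theory of contrastive pre-training and multimodal generative AI. arXiv:2501.04641.
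- Parulekar, A., et al. (2023). InfoNCE loss provably learns cluster-preserving representations. arXiv:2302.07920.
- Radford, A., et al. (2021). Learning transferable visual models from natural language supervision. *ICML*.
- Robinson, J., et al. (2021). Can contrastive learning avoid shortcut solutions? *NeurIPS*.
- Shaham, U., Steinerberger, S. (2017). Stochastic neighbor embedding separates well-separated clusters. arXiv:1702.02670.
- Van Assel, H., Vayer, T., Flamary, R., Courty, N. (2023). SNEkhorn: Dimension reduction with symmetric entropic affinities. *NeurIPS*.
- Wang, Y., Zhang, Q., Wang, Y., Yang, J., Lin, Z. (2022). Chaos is a ladder: A new theoretical understanding of contrastive learning via augmentation overlap. *ICLR*.
- Weller, O., et al. (2025). On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038.
- Zhang, Q., Wang, Y., Wang, Y. (2023). On the generalization of multi-modal contrastive learning. *ICML*. arXiv:2306.04272.

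## A. Proofs

### A.1 Proof of Theorem 3.1

We use the distribution of Section 3.2. Throughout, $o(1)$ refers to $N\to\infty$ with $j,\alpha,p,B,q$ fixed, and is uniform over scores.

**Step 1: the spectrum.** The class and instance components are independent, so $\tilde P_M$ is a tensor product. The class factor has singular values $1$ and $1-2\alpha$.

For the instance factor, pass from $z$ to a caption and back. A generic caption returns a uniform instance. A specific caption returns $z$ with probability $1/j$, and otherwise a uniform different instance. The nontrivial eigenvalues of this walk all equal $p(N-j)/(j(N-1))\le p$. Hence $\sigma_3^2\le p$.

**Step 2: a good plain score exists.** Put $\Lambda=\log(N/j)$, $R=2+2j\Lambda$ and $\theta_z=R^z$. Define
$$f(c,z)=(\theta_z,\theta_z^2,\dots,\theta_z^{2j}),\qquad g(c',\varnothing)=0.$$
Let $g(c',T)$ be the coefficient vector of
$$\Lambda\Big(1-\prod_{i\in T}(1-\theta/\theta_i)^2\Big).$$
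This polynomial in $\theta$ has degree $2j$ and no constant term.

If $z\in T$, the score is $\Lambda$. If $z\notin T$, each factor $(1-\theta_z/\theta_i)^2$ is at least $(1-1/R)^2$, so the score is at most $2j\Lambda/R\le1$. Both denominators in (1) are therefore at most $(j/N)e^\Lambda+e=1+e$. The mean score of a positive pair is $p\Lambda$, and the mutual information of $\mathcal P_M$ satisfies $I\le p\Lambda+\log2$. Thus
$$\mathcal L_{\rm SCE}+2I\le2\log(1+e)+2\log2<5.$$

Now fix any plain or biased score with excess loss at most $B$, and let $Q(x|t)\propto e^{s(x,t)}$. The quantity $\mathcal L_{\rm SCE}+2I$ is the sum of the expected conditional KL divergences in the two directions. So $\Gamma(x,t)=\log\frac{\mathcal P_M(x|t)}{Q(x|t)}$ satisfies $\mathbb E\,\Gamma\le B+5$. Since $\mathbb E(-\Gamma)_+\le\mathbb Ee^{-\Gamma}\le1$, we obtain
$$\mathbb E_{\mathcal P_M}\Gamma_+\le B+6.\tag{4}$$

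**Step 3: most captions are served.** Write $t_0=(+,\varnothing)$ and $t_T=(+,T)$.

Call $z$ *regular* if $N^{-6/5}\le Q((c,z)|t_0)\le N^{-4/5}$ for both values of $c$. At most $N^{4/5}$ images violate the upper bound. An image $x$ that violates the lower bound has
$$\mathcal P_M(x,t_0)\ge\frac{(1-p)\alpha}{2N},\qquad\Gamma(x,t_0)\ge\log(\alpha N^{1/5}).$$
By (4), only an $o(1)$ fraction of instances are irregular.

Call $T$ *served* if $Q((c,z)|t_T)\ge N^{-1/5}$ for all $z\in T$ and both values of $c$. If $T$ is not served, some image $x$ has
$$\mathcal P_M(x,t_T)\ge\frac{p\alpha}{2j\binom Nj},\qquad\Gamma(x,t_T)\ge\log(\alpha N^{1/5}/j).$$
By (4), only an $o(1)$ fraction of $j$-sets are not served.

Call $z$ *heavy for $T$* if $Q((c,z)|t_T)>N^{-4/5}$ for some $c$. Each $T$ has at most $N^{4/5}$ heavy instances.

Let $U$ be a uniform $3j$-subset of $[N]$. By a union bound, with probability $1-o(1)$ the following all hold:

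- every element of $U$ is regular;
- every $j$-subset $T\subset U$ is served;
- for every such $T$, no element of $U\setminus T$ is heavy for $T$.

Call such a set $U$ *good*.

The bias $a(x)$ cancels in $\log Q(x|t_T)-\log Q(x|t_0)$. This difference therefore equals $\ell_T(f(x))$ for an affine function $\ell_T$ on $\mathbb R^{2j}$. Let $I_z$ be the segment joining $f(+,z)$ and $f(-,z)$. If $U$ is good and $T\subset U$ has size $j$, then
$$\ell_T\ge\tfrac35\log N\ \text{ on } I_z\ \ (z\in T),\qquad \ell_T\le\tfrac25\log N\ \text{ on } I_z\ \ (z\in U\setminus T).\tag{5}$$

**Step 4: no hyperplane meets many segments.** Suppose that a hyperplane $H$ meets $I_z$ for every $z$ in a good set $U$. Choose $2j+1$ elements of $U$, and for each of them a point of $H\cap I_z$.

Since $\dim H=2j-1$, Radon's theorem splits these elements into two nonempty sets $A_1,A_2$ whose points have intersecting convex hulls. We may assume $|A_1|\le j$. Extend $A_1$ to a $j$-set $T$ using the $j-1$ elements of $U$ that were not chosen. Then $T\cap A_2=\varnothing$. By (5), a common point of the two hulls has $\frac35\log N\le\ell_T\le\frac25\log N$, a contradiction.

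If $H$ meets a fraction $\vartheta$ of all the segments, then it meets all segments of a uniform $U$ with probability at least $(\vartheta-3j/N)_+^{3j}$. Such a set $U$ is not good, so $\vartheta=o(1)$, uniformly in $H$.

Consequently, for any $q$ hyperplanes, all but $o(N)$ segments avoid all of them. A $q$-hyperplane classifier assigns the same label to both ends of such a segment, and so misclassifies one of them. Its error is at least $\frac12-o(1)$. Taking $N$ large completes the proof. ∎

### A.2 Proof of Theorem 4.1

Absorb $|\phi|^2/2$ into the bias, so that
$$s(u,u')=-\tfrac12|\Delta|^2+b(u)+b(u'),\qquad\Delta=\phi(u)-\phi(u').$$
Fix $S\subseteq\mathcal Z$. Write $u\sim u'$ if both points lie in $S$ or both lie outside it. Define
$$\begin{aligned}
Q_S(u,u')&=\mu(u)\mu(u')\,\mathbb 1[u\sim u']\,e^{s(u,u')},\\
\mathcal L_S&=-\mathbb E_Ps+\mathbb E_u\log\mathbb E_{u^-}\big[\mathbb 1[u\sim u^-]\,e^{s(u,u^-)}\big],\\
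J_S&=-\mathbb E_Ps+\sum_{u,u'}Q_S(u,u')-1.
\end{aligned}$$
Thus $\mathcal L_S$ is the loss with all negatives from across the cut removed, and $\mathcal L_\varnothing=\mathcal L$.

Draw $u\sim\mu$ and $u'$ from $Q(\cdot|u)$. For every $(\phi,b)$,
$$\Pr[u\not\sim u']\le-\mathbb E_u\log\Pr[u\sim u'\mid u]=\mathcal L-\mathcal L_S\le\mathrm{Ex}(\phi,b)+\big(\inf\mathcal L-\inf\mathcal L_S\big).\tag{6}$$
It remains to bound the last bracket, which does not depend on the encoder.

Call $(\phi,b)$ *$S$-stationary* if $Q_S$ has both marginals $\mu$ and, for every unit vector $v$ and every nondecreasing $F$,
$$\mathbb E_P\big[(X-X')(F(X)-F(X'))\big]\le\mathbb E_{Q_S}\big[(X-X')(F(X)-F(X'))\big],\tag{7}$$
where $X=v^\top\phi(u)$ and $X'=v^\top\phi(u')$.

**Lemma A.1.** *We have $\inf\mathcal L_S=\inf J_S$, and there are $S$-stationary pairs with $J_S$ arbitrarily close to this value. Every minimizer of $\mathcal L$ is $\varnothing$-stationary after a constant is added to $b$. If the graph is connected, $\mathcal L$ has a minimizer.*

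*Proof.* Keeping only the diagonal of $Q_S$ gives
$$J_S\ge\tfrac12\mathbb E_P|\Delta|^2+\sum_u\big(\mu(u)^2e^{2b(u)}-2\mu(u)b(u)\big)-1.\tag{8}$$
So for fixed $\phi$, some $b^*$ minimizes $J_S$. Let $s^*$ and $Q_S^*$ be the corresponding score and measure. The derivative in $b$ vanishes, so $Q_S^*$ has marginals $\mu$. Hence $J_S=\mathcal L_S=-\mathbb E_Ps^*$ at $b^*$.

For $b=b^*+d$, Jensen's inequality gives
$$\mathcal L_S(\phi,b)=-\mathbb E_Ps^*-\mathbb E_\mu d+\mathbb E_u\log\mathbb E_{Q^*_S}\big[e^{d(u')}\mid u\big]\ge-\mathbb E_Ps^*.$$
This proves $\min_b\mathcal L_S=\min_bJ_S$. When $S=\varnothing$, the measure $Q_S^*$ has full support, so equality forces $d$ to be constant.

For $\epsilon\ge0$, consider $J_S+\frac\epsilon2\mathbb E_{\mu\otimes\mu}|\Delta|^2$. By (8), it attains its minimum if $\epsilon>0$ or if the graph is connected. At any minimizer, $Q_S$ has marginals $\mu$. Differentiating in the direction $F(v^\top\phi)\,v$ gives
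$$\big(\mathbb E_P+\epsilon\,\mathbb E_{\mu\otimes\mu}-\mathbb E_{Q_S}\big)\big[(X-X')(F(X)-F(X'))\big]=0.$$
The integrand is nonnegative, so (7) follows. Letting $\epsilon\downarrow0$ gives the required stationary pairs. The case $\epsilon=0$, $S=\varnothing$ gives the claims about minimizers. ∎

The next two lemmas use the positive definiteness of the Gaussian kernel, which plays a related role in Feydy et al. (2019). Let $\kappa(w)=(2/\pi)^{k/4}e^{-|w|^2}$. Completing the square gives
$$\kappa(w-\phi(u))\,\kappa(w-\phi(u'))=e^{-|\Delta|^2/2}\;\mathcal N\Big(w;\ \tfrac{\phi(u)+\phi(u')}2,\ \tfrac14I_k\Big),\tag{9}$$
where $\mathcal N$ is the Gaussian density. For $A\subseteq\mathcal Z$ and $h:\mathcal Z\to[0,\infty)$, put
$$\psi_A^h(w)=\sum_{u\in A}\mu(u)e^{b(u)}h(u)\,\kappa(w-\phi(u)),\qquad\psi_A=\psi_A^1.$$

**Lemma A.2.** *Let $(\phi,b)$ be $S$-stationary. For all $h\ge0$ and $\tau\in\mathbb R^k$,*
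$$\mathbb E_{Q_S}\big[h(u)h(u')e^{\tau^\top\Delta}\big]\le e^{|\tau|^2/2}\,\mathbb E_{Q_S}\big[h(u)h(u')\big].$$
*Moreover, $\mathbb E_P(v^\top\Delta)^2\le\mathbb E_{Q_S}(v^\top\Delta)^2\le1$ for every unit vector $v$.*

*Proof.* We have $e^{\tau^\top\Delta}e^{-|\Delta|^2/2}=e^{|\tau|^2/2}e^{-|\Delta-\tau|^2/2}$. By (9), the left side therefore equals
$$e^{|\tau|^2/2}\sum_{A\in\{S,S^c\}}\int\psi_A^h(w+\tau)\,\psi_A^h(w)\,dw.$$
By Cauchy–Schwarz, each integral is largest at $\tau=0$. This proves the first claim.

For the second, take $h=1$ and expand to second order at $\tau=0$, using $\mathbb E_{Q_S}\Delta=0$. Then apply (7) with $F(x)=x$. ∎

For an $S$-stationary pair, draw $(u,u')$ from $Q_S$ and set
$$W=\tfrac12\big(\phi(u)+\phi(u')\big)+\zeta,$$
with an independent $\zeta\sim\mathcal N(0,\frac14I_k)$. By (9), $W$ has density $\rho=\psi_S^2+\psi_{S^c}^2$. Define its overlap with a translate by
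$$\mathcal A(\tau)=\int\sqrt{\rho(w)\rho(w-\tau)}\,dw.$$

**Lemma A.3.** *If $S$ is a union of classes and $(\phi,b)$ is $S$-stationary, then for every $\tau\in\mathbb R^k$,*
$$\inf\mathcal L\le J_S(\phi,b)+\tfrac12\alpha_P|\tau|^2+\mathcal A(\tau).$$

*Proof.* Average $J_\varnothing(\phi\pm\tau\mathbb 1_S,b)$ over the two signs. Scores of pairs on the same side of the cut do not change. The term $-\mathbb E_Ps$ increases on average by
$$\tfrac12|\tau|^2\Pr_P[u\not\sim u']\le\tfrac12\alpha_P|\tau|^2.$$
By (9), the pairs across the cut add, on average,
$$\int\big[\psi_S(w-\tau)\psi_{S^c}(w)+\psi_{S^c}(w-\tau)\psi_S(w)\big]\,dw$$
to the sum in $J_\varnothing$. By Cauchy–Schwarz in $\mathbb R^2$, this is at most $\mathcal A(\tau)$. Finally, $\inf\mathcal L=\inf J_\varnothing$ by Lemma A.1. ∎

The following lemma adapts the classical passage from a Poincaré inequality to exponential tails (Gromov and Milman, 1983; Aida and Stroock, 1994). Stationarity takes the place of the usual Lipschitz hypothesis.

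**Lemma A.4.** *Let $(\phi,b)$ be $S$-stationary, $\gamma=\gamma_k>0$ and $a=\sqrt{\gamma/5}$. There is a unit vector $v$ such that $\mathcal A(Mv)\le3e^{-aM}$ for all $M\ge0$.*

*Proof.* For a unit vector $v$, put
$$c(v)=\frac1{2a}\log\frac{\mathbb E_\mu e^{av^\top\phi}}{\mathbb E_\mu e^{-av^\top\phi}},\qquad X=v^\top\phi-c(v),\qquad G_v=\sinh(aX).$$
Then $\mathbb E_\mu G_v=0$, and $v\mapsto G_v$ is continuous and odd.

Let $\chi_1=1,\chi_2,\dots$ be orthonormal eigenfunctions of the walk, ordered by eigenvalue. By the Borsuk–Ulam theorem, the odd map $v\mapsto(\mathbb E_\mu G_v\chi_i)_{i=2}^k$ from the unit sphere of $\mathbb R^k$ to $\mathbb R^{k-1}$ has a zero. For $k=1$ there is no condition. Fix such a $v$. Then $G=G_v$ is orthogonal to $\chi_1,\dots,\chi_k$, so
$$\gamma\,\mathbb E_\mu G^2\le\tfrac12\mathbb E_P\big(G(u)-G(u')\big)^2.\tag{10}$$

Let $F(x)=\frac{a^2}2x+\frac a4\sinh(2ax)$, whose derivative is $(a\cosh ax)^2$. Write $D=X-X'$ and $Y=(X+X')/2$. By Cauchy–Schwarz on the interval between $X$ and $X'$,
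$$\big(G(u)-G(u')\big)^2\le D\big(F(X)-F(X')\big)=\tfrac{a^2}2D^2+\tfrac a2\cosh(2aY)\,D\sinh(aD).$$
Since $a\le1$, we have $D\sinh(aD)\le a\sinh^2D=\frac a2(\cosh2D-1)$.

Put $\mathcal H=\mathbb E_\mu\cosh(2aX)=1+2\mathbb E_\mu G^2$. Convexity and the marginals of $Q_S$ give $\mathbb E_{Q_S}\cosh(2aY)\le\mathcal H$. Lemma A.2 with $h=e^{\pm aX}$ and $\tau=\pm2v$, for all four choices of sign, gives
$$\mathbb E_{Q_S}\big[\cosh(2aY)(\cosh2D-1)\big]\le(e^2-1)\mathcal H.$$
The same lemma gives $\mathbb E_{Q_S}D^2\le1\le\mathcal H$. Inequality (7), applied to $F(\cdot-c(v))$, now yields
$$\mathbb E_P\big(G(u)-G(u')\big)^2\le\Big(\frac12+\frac{e^2-1}4\Big)a^2\mathcal H\le2.1\,a^2\mathcal H.$$
Combining this with (10) gives $\mathcal H-1\le0.42\,\mathcal H$, so $\mathcal H\le2$.

Finally, write $w_1=v^\top w-c(v)$ and $W_1=v^\top W-c(v)$. By Cauchy–Schwarz,
$$\begin{aligned}
\mathcal A(Mv)&=e^{-aM}\int\Big(e^{aw_1}\sqrt{\rho(w)}\Big)\Big(e^{-a(w_1-M)}\sqrt{\rho(w-Mv)}\Big)dw\\
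&\le e^{-aM}\big(\mathbb Ee^{2aW_1}\,\mathbb Ee^{-2aW_1}\big)^{1/2}\le e^{-aM}\,\mathbb E\cosh(2aW_1).
\end{aligned}$$
The last expectation equals $e^{a^2/2}\,\mathbb E_{Q_S}\cosh(2aY)$, which is at most $2e^{0.2}<3$. ∎

**Proof of part (a).** Let $S$ be a union of classes. Apply Lemmas A.1, A.3 and A.4 with $M=a^{-1}\log(1/\delta)$ to obtain
$$\inf\mathcal L-\inf\mathcal L_S\le\tfrac52\delta\log^2(1/\delta)+3\delta\le3\delta\log^2(e/\delta).$$
Now place each class in $S$ independently with probability $\frac12$. The left side of (6) has mean $\beta/2$, which proves (a). ∎

Part (b) needs a covering lemma.

**Lemma A.5.** *Let $\xi:\mathcal Z\to\mathbb R^j$ satisfy $\mathbb E_P|\xi(u)-\xi(u')|^2\le j$. Let $\gamma=\gamma_m>0$, $\eta\in(0,\frac12]$ and*
$$r^2=\frac{j\log(2m/\eta)}{\gamma\eta}.$$
*Then some union of at most $2m/\eta$ balls of radius $2r$ contains $\xi(u)$ with $\mu$-probability at least $1-2\eta$.*

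*Proof.* The kernel $K(u,u')=\exp(-\gamma\eta|\xi(u)-\xi(u')|^2/j)$ defines a positive semidefinite operator on $L^2(\mu)$ with trace one. Let $\mathsf T$ be the walk operator, and let $\Pi$ project onto its top $m$ eigenfunctions. Since $I-\mathsf T\succeq\gamma(I-\Pi)$,
$$\gamma\operatorname{tr}K(I-\Pi)\le\operatorname{tr}K(I-\mathsf T)=\mathbb E_P[1-K(u,u')]\le\gamma\eta.$$
So the eigenvalues of $K$ after the largest $m$ sum to at most $\eta$.

Let $E=\{u:\mathbb E_{u'\sim\mu}K(u,u')\le\eta/m\}$. The compression of $K$ to $E$ has trace $\mu(E)$. Its norm is at most $\eta/m$, by the bound on its row sums. By interlacing, its eigenvalues after the largest $m$ also sum to at most $\eta$. Hence $\mu(E)\le2\eta$.

At distances greater than $r$, the kernel is at most $\eta/(2m)$. So for $u\notin E$, the closed ball of radius $r$ around $\xi(u)$ has mass greater than $\eta/(2m)$. A maximal disjoint family of these balls has at most $2m/\eta$ members. Doubling their radii covers $\xi(u)$ for every $u\notin E$. ∎

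**Proof of part (b).** Put $H=\log(em/\delta)\ge1$, $j=\lceil H\rceil\le k$ and $\eta=\sqrt\delta H$. We may assume $\eta\le\frac12$, since otherwise the bound is trivial.

Let $S$ be a union of classes, and take an $S$-stationary pair. Let $\xi$ consist of the first $j$ coordinates of $\phi$. By Lemma A.2, Lemma A.5 applies to $\xi$.

The first $j$ coordinates of $W$ differ from $\xi(u)$ by a vector with second moment at most $j/4+j/4$. Its length exceeds $r$ with probability at most $j/(2r^2)\le\eta$. Enlarge the balls of Lemma A.5 to radius $3r$, and let $C\subset\mathbb R^k$ be the set of points whose first $j$ coordinates lie in their union. Then $\Pr[W\notin C]\le3\eta$.

Split the integral defining $\mathcal A(\tau)$ according to whether $w\in C$, $w-\tau\in C$, or neither. Cauchy–Schwarz on each part gives
$$\mathcal A(\tau)\le\Pr[W+\tau\in C]^{1/2}+\Pr[W-\tau\in C]^{1/2}+3\eta.$$
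Draw $\tau$ uniformly from the ball of radius $M=3r(2m/\eta^3)^{1/j}$ in the first $j$ coordinates. For every $w$, comparing volumes gives
$$\Pr_\tau[w\pm\tau\in C]\le\frac{2m}\eta\Big(\frac{3r}M\Big)^j=\eta^2.$$
By Jensen's inequality, some $\tau$ with $|\tau|\le M$ has $\mathcal A(\tau)\le5\eta$.

Since $\eta\ge\sqrt\delta$, we have $\log(2m/\eta)\le H$ and $2m/\eta^3\le e^{3H/2}$. Together with $H\le j\le2H$, this gives $M^2\le18e^3H^2/(\gamma_m\eta)$. Lemmas A.1 and A.3 then yield
$$\inf\mathcal L-\inf\mathcal L_S\le\frac{9e^3\delta H^2}{\eta}+5\eta\le200\sqrt\delta H.$$
Averaging (6) over $S$, as in part (a), completes the proof. ∎

### A.3 Proof of Theorem 4.2

By Lemma A.1, we may assume that the minimizer is $\varnothing$-stationary. Then $Q_\varnothing(u,u')=\mu(u)Q(u'|u)$, and Lemma A.2 gives
$$\mathbb E_P|\Delta|^2\le\mathbb E_{Q_\varnothing}|\Delta|^2\le k.$$
Let $\bar\phi(u)$ be the mean of $\phi$ under $Q(\cdot|u)$. Call $u$ *reliable* if $|\bar\phi(u)-\phi(u)|\le\sqrt{k/\eta}$ and $Q(\cdot|u)$ gives probability at least $\frac34$ to the class of $u$. By the inequalities of Jensen and Markov,
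$$\mu(\text{unreliable points})\le\eta+4\beta.\tag{11}$$

**Reliable points in one cube have the same label.** Suppose that $u$ and $\tilde u$ are reliable and have different labels. Then $Q(\cdot|u)$ and $Q(\cdot|\tilde u)$ are at total variation distance at least $\frac12$. By Pinsker's inequality, the two KL divergences between them sum to at least $1$.

These distributions belong to one exponential family, with natural parameters $\phi(u)$ and $\phi(\tilde u)$. Writing $d=|\phi(u)-\phi(\tilde u)|$, the sum of the divergences is therefore
$$\big(\phi(u)-\phi(\tilde u)\big)^\top\big(\bar\phi(u)-\bar\phi(\tilde u)\big)\le d\big(d+2\sqrt{k/\eta}\big).$$
Within one cube, $d\le\frac14\sqrt{\eta/k}$, and the right side is less than $1$. So $u$ and $\tilde u$ lie in different cubes.

**Few cubes hold most of the mass.** Apply Lemma A.5 with $\xi=\phi$ and $j=k$. Each ball of radius $2r$ meets at most $(16kr/\sqrt\eta+2)^k$ cubes. Hence at most $n_0$ cubes hold $\mu$-mass at least $1-2\eta$.

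**The error.** The rule can err only if the query is unreliable, the selected example is unreliable, or the query's cube has no example.

Given that a cube is occupied, its first example is distributed as $\nu$ conditioned on that cube. By (11) and $\nu\le2\mu$, each of the first two events therefore has probability at most $2(\eta+4\beta)$. The third has probability at most $4\eta+n_0/n$, because $\omega(1-\omega)^n\le1/n$ for $\omega\in[0,1]$. Adding the three bounds proves the theorem. ∎

### A.4 Proof of Proposition 4.3

Take $N$ equally likely images. A caption identifies its image with probability $1-\gamma$, and is otherwise a single generic caption. The text-induced graph is
$$P(u,u')=\frac{1-\gamma}N\mathbb 1[u=u']+\frac\gamma{N^2}.$$
It is connected, and $\gamma_m=\gamma$ for every $m<N$.

Fix a minimizer of $\mathcal L$. Apply the argument of Section A.3 with $m=1$ and $\eta=\frac1{20}$ to the labeling in which every image is its own class. The retrieval error for this labeling is $\beta_0=\Pr[u'\ne u]$. Each cube contains at most one reliable point, so
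$$1\le(\eta+4\beta_0)+2\eta+\frac{n_0}N.$$
Choose $N\ge20n_0$ with $N>k$ and $\pi N$ an integer. Then $\beta_0\ge\frac15$.

Every binary labeling with a class of size $\pi N$ has $\alpha_P=2\pi(1-\pi)\gamma$. A uniformly random such labeling separates two distinct images with probability at least $2\pi(1-\pi)$. So one of these labelings has
$$\beta\ge\frac{2\pi(1-\pi)}5=\frac{\alpha_P}{5\gamma}.\qquad∎$$
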